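# A Short Proof of the Ordering of Relaxations of Finite, Discounted Weakly Coupled Dynamic Programs

Claude

*Autonomous unpublished manuscript*

Adelman and Mersereau (2008) showed that, for a discounted weakly coupled dynamic program with finite state and action spaces, the bound from linear programming (LP) with additively separable value functions lies between the optimal value and every Lagrangian bound with nonnegative, state-independent multipliers. We prove this theorem by applying one elementary estimate twice. The main step is that a Lagrangian Bellman update keeps a separable function separable and multiplies its distance from the Lagrangian value function by at most the discount factor. The nearest separable function is therefore the Lagrangian value function itself. The proof solves no subproblem and uses neither value iteration nor LP duality.

*Subject classifications:* dynamic programming: weakly coupled problems, Lagrangian relaxation; linear programming: value function approximation.

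## 1. Motivation

In integer programming, the relative strength of the Lagrangian and LP bounds was settled by Geoffrion (1974). The same question arises for dynamic programs whose subproblems interact only through constraints on their actions. One can price those constraints with a vector $\lambda$, as in Whittle (1988) and Hawkins (2003). One can also keep them and restrict the value function to be additively separable, following Schweitzer and Seidmann (1985) and de Farias and Van Roy (2003).

Let $H(\alpha)$ be the optimal value under an initial distribution $\alpha$, and let $H^\lambda(\alpha)$ and $H^{LP}(\alpha)$ be the two resulting bounds. The main theorem of Adelman and Mersereau (2008), henceforth AM, states that for finite, discounted problems and every state-independent $\lambda\ge0$,

$$H(\alpha)\le H^{LP}(\alpha)\le H^\lambda(\alpha). \tag{1}$$

Brown and Zhang (2023) later bounded the gap in the second inequality.

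To obtain (1), AM decompose the Lagrangian value function $J^\lambda$ into subproblem values (their Proposition 1, also proved by Hawkins 2003) and write the subproblems as linear programs. They then compare two polyhedra (Theorem 1 and Corollary 1), remove a constant offset (Proposition 3), and apply the comparison theorem for Bellman inequalities (Proposition 4).

The shortest earlier route we know skips the polyhedra. It combines the decomposition with the fact that $J^\lambda$ satisfies the Bellman inequalities of the original problem, which is recorded by Ye et al. (2014, Lemma 4). Most of the work then lies in the decomposition, which Ye et al. quote from Hawkins and AM. Such decompositions are usually proved in one of two ways:

- **Verification.** Solve each subproblem, assemble a candidate, check that it solves the joint equation, and invoke uniqueness (AM, online Appendix A).
- **Induction.** Show that every step of value iteration splits across subproblems, and invoke convergence (see Fiscko et al. 2022 for separable systems).

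The point of this note is that (1) requires only that $J^\lambda$ be separable, and this can be shown without constructing its summands. Separability and the comparison theorem then have the same short proof: an extremal constant $c$ satisfies $c\le\beta c$, where $\beta<1$ is the discount factor.

The ingredients are classical. Estimate (2) below combines the monotonicity and discounting conditions of Blackwell (1965). The splitting of a maximum in (4) appears in both kinds of proof above. Our nearest-point step is a finite-dimensional form of the principle that a nonempty closed set preserved by a contraction contains its fixed point (Stokey et al. 1989, §3.2). Our contribution is the shorter derivation of (1), with each of these steps proved in place.

## 2. Weakly Coupled Dynamic Programs

This section fixes the model, which is that of AM, and defines the three quantities in (1).

### 2.1. Model and Notation

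Subproblem $i\in\{1,\dots,I\}$ has a finite state space $S_i$, finite action sets $A_i(s_i)$, transition probabilities $p_i(s_i'\mid s_i,a_i)$, rewards $r_i(s_i,a_i)$, and resource use $D_i(s_i,a_i)\in\mathbb R^N$. Put

$$S=\prod_i S_i,\qquad A(s)=\prod_i A_i(s_i),\qquad p(s'\mid s,a)=\prod_i p_i(s_i'\mid s_i,a_i),$$

$$r(s,a)=\sum_i r_i(s_i,a_i),\qquad D(s,a)=\sum_i D_i(s_i,a_i).$$

Given $b\in\mathbb R^N$, the set of feasible actions is $\bar A(s)=\{a\in A(s):D(s,a)\le b\}$, assumed nonempty for each $s$. The discount factor is $\beta\in(0,1)$.

Inequalities between functions are pointwise, and distances are measured in the maximum norm. For a probability distribution $\alpha$ on $S$, which may have zero entries, write $\alpha\cdot W=\sum_s\alpha(s)W(s)$.

The optimal value function is defined by $J=\mathcal LJ$, where

$$(\mathcal LW)(s)=\max_{a\in\bar A(s)}\big\{r(s,a)+\beta E[W(s')\mid s,a]\big\}.$$

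We set $H(\alpha)=\alpha\cdot J$.

### 2.2. Lagrangian Relaxation

For $\lambda\in\mathbb R^N_+$, the Lagrangian value function is defined by $J^\lambda=\mathcal L^\lambda J^\lambda$, where

$$(\mathcal L^\lambda W)(s)=\max_{a\in A(s)}\big\{r(s,a)+\lambda^T[b-D(s,a)]+\beta E[W(s')\mid s,a]\big\}.$$

We set $H^\lambda(\alpha)=\alpha\cdot J^\lambda$. As in AM, these definitions make sense because a finite, discounted Bellman equation has exactly one solution (Puterman 1994, §6.2). We use only that $J$ and $J^\lambda$ satisfy their equations.

### 2.3. LP-Based Relaxation

Call $W:S\to\mathbb R$ *separable* if $W(s)=\sum_iV_i(s_i)$ for some functions $V_i:S_i\to\mathbb R$. The separable functions form a linear subspace of $\mathbb R^S$. The LP-based bound is

$$\text{(LP):}\qquad H^{LP}(\alpha)=\min\{\alpha\cdot W:\ W\text{ separable},\ W\ge\mathcal LW\}.$$

The condition $W\ge\mathcal LW$ consists of one linear inequality for each $s\in S$ and $a\in\bar A(s)$. AM write $W=\theta+\sum_iV_i$. This gives the same program for every offset $\theta$, because $V_1$ can absorb a constant.

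## 3. Comparing the Relaxations

We first prove (1). We then derive the other forms in which AM state the comparison.

### 3.1. Ordering the Bounds

Two facts can be read from the definitions. First, if $T$ is $\mathcal L$ or $\mathcal L^\lambda$ and $c$ is any real constant, then

$$U\le W+c\quad\Longrightarrow\quad TU\le TW+\beta c, \tag{2}$$

because the corresponding inequality holds for each action. Second,

$$\mathcal LW\le\mathcal L^\lambda W, \tag{3}$$

because $\bar A(s)\subseteq A(s)$ and $\lambda^T[b-D(s,a)]\ge0$ on $\bar A(s)$.

**Theorem 1.** *In the model of §2:*

(i) *every $W$ with $W\ge\mathcal LW$ satisfies $W\ge J$;*

(ii) *for every $\lambda\ge0$, the function $J^\lambda$ is feasible in* (LP).

*Consequently, (1) holds for every initial distribution $\alpha$ and every $\lambda\ge0$.*

**Proof.** (i) Let $c=\max_s[J(s)-W(s)]$. By (2),

$$J=\mathcal LJ\le\mathcal LW+\beta c\le W+\beta c.$$

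Hence $c\le\beta c$, and so $c\le0$.

(ii) By (3), $J^\lambda=\mathcal L^\lambda J^\lambda\ge\mathcal LJ^\lambda$, so only separability remains. Let $W=\sum_iV_i$ be a separable function nearest to $J^\lambda$, at distance $c$. One exists because the separable functions form a finite-dimensional subspace. Since $A(s)$ is a product,

$$(\mathcal L^\lambda W)(s)=\lambda^Tb+\sum_i\max_{a_i\in A_i(s_i)}\Big\{r_i(s_i,a_i)-\lambda^TD_i(s_i,a_i)+\beta E[V_i(s_i')\mid s_i,a_i]\Big\}. \tag{4}$$

Thus $\mathcal L^\lambda W$ is also separable. By (2), applied in both directions, it is within $\beta c$ of $\mathcal L^\lambda J^\lambda=J^\lambda$. Hence $c\le\beta c$, so $c=0$ and $J^\lambda=W$.

By (i), every feasible point of (LP) has objective value at least $H(\alpha)$. By (ii), one of them has objective value $H^\lambda(\alpha)$. This proves (1). $\square$

Because $\lambda$ is arbitrary, (1) holds in particular for the best multiplier. Part (i), applied to $J^\lambda$ and to any feasible point of (LP), gives the statewise bounds in Propositions 2 and 4 of AM. Taking $\alpha$ to be the point mass at $s$ gives

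$$J(s)\le J^{LP}(s)\le J^\lambda(s),$$

where, as in AM, $J^{LP}(s)$ is the value of (LP) solved for that initial state.

### 3.2. Recovering the Polyhedral Form

AM also express the comparison in terms of the components $V=(V_1,\dots,V_I)$. Theorem 1 does not need this form, but we derive it to show that nothing has been lost.

Let $(\mathcal L_i^\lambda V_i)(s_i)$ denote the $i$th maximum in (4), and put

$$W_V(s)=\frac{\lambda^Tb}{1-\beta}+\sum_iV_i(s_i).$$

In this notation, AM's two polyhedra are

$$\mathcal P(\lambda)=\{V:V_i\ge\mathcal L_i^\lambda V_i\text{ for all }i\},\qquad \mathcal P_{LP}(\lambda)=\{V:W_V\ge\mathcal LW_V\}.$$

**Corollary 1.** *In the model of §2, for every $\lambda\ge0$:*

(a) $\mathcal P(\lambda)\subseteq\mathcal P_{LP}(\lambda)$;

(b) *$J^\lambda=W_V$ for some $V$ satisfying $V_i=\mathcal L_i^\lambda V_i$ for all $i$;*

(c) *$H^\lambda(\alpha)=\min\{\alpha\cdot W_V:V\in\mathcal P(\lambda)\}$ for every initial distribution $\alpha$.*

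**Proof.** Adding a constant $k$ to $W$ adds $\beta k$ to $\mathcal L^\lambda W$. Therefore (4) gives

$$(\mathcal L^\lambda W_V-W_V)(s)=\sum_i(\mathcal L_i^\lambda V_i-V_i)(s_i). \tag{5}$$

(a) If $V\in\mathcal P(\lambda)$, then $W_V\ge\mathcal L^\lambda W_V\ge\mathcal LW_V$ by (5) and (3).

(b) By Theorem 1(ii), $J^\lambda=W_V$ for some $V$, and then both sides of (5) vanish for all $s$. Varying one coordinate at a time shows that each $\mathcal L_i^\lambda V_i-V_i$ is a constant $c_i$, with $\sum_ic_i=0$. Adding $c_i/(1-\beta)$ to each $V_i$ leaves $W_V$ unchanged and makes each of these differences zero.

(c) Every $V\in\mathcal P(\lambda)$ satisfies $W_V\ge\mathcal L^\lambda W_V$. The proof of Theorem 1(i), with $\mathcal L^\lambda$ and $J^\lambda$ in place of $\mathcal L$ and $J$, gives $W_V\ge J^\lambda$. The point found in (b) attains equality. $\square$

Parts (a) and (b) are AM's Theorem 1 and Proposition 1. Part (c) identifies $H^\lambda(\alpha)$ with the value of their linear program $(L\lambda)$. Thus (1) holds under either definition of the Lagrangian bound.

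### 3.3. Example in Which State-Dependent Multipliers Reverse the Ordering

The weakly coupled structure enters the proof through (4). That step cannot be dropped: multipliers $\lambda(s)\ge0$ that depend on the state still satisfy (2) and (3), but they can violate (1).

Take $I=2$ and $S_i=A_i(s_i)=\{0,1\}$, and suppose that states never change. Let $r_i(s_i,a_i)=s_ia_i$, impose $a_1+a_2\le1$, and let $\alpha$ be uniform. Then

$$J(s)=\frac{\max\{s_1,s_2\}}{1-\beta}.$$

With $\lambda(s)=s_1s_2$, the largest penalized one-period reward in state $s$ is also $\max\{s_1,s_2\}$. The Lagrangian bound is therefore exact and equals $3/[4(1-\beta)]$. However, every $W$ feasible in (LP) is separable and dominates $J$, so

$$\alpha\cdot W=\frac{W(0,1)+W(1,0)}2\ge\frac1{1-\beta}.$$

The LP-based bound is thus strictly larger than this Lagrangian bound.

## 4. Concluding Remarks

The earlier proofs of (1) were already elementary, and AM's containment of polyhedra, taken alone, needs only a few lines. The saving here is in the passage from the Bellman equations to the ordering of the bounds. Theorem 1 needs no subproblem solutions, formula for the offset, auxiliary linear programs, or appeal to uniqueness or convergence. Two uses of (2) replace all of these and the cited comparison theorem.

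The proof also shows which assumptions matter. Equation (4) uses only the marginal law of each $s_i'$. Theorem 1 therefore remains true for correlated transitions, provided that the $i$th marginal is $p_i(\cdot\mid s_i,a_i)$. Likewise, with $S$ finite, the separable functions can be replaced in (LP) by any linear subspace that $\mathcal L^\lambda$ maps into itself. For other approximation architectures, a single Bellman update can thus certify that the LP-based bound is at least as tight as the Lagrangian bound.
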